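\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\d{\delta}
\def\ep{\varepsilon}
\def\la{\lambda}
\def\a{\alpha}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\RR{\mathbb R}
\def\A{\mathcal A}
\def\G{\mathcal G}
\def\I{\mathcal I}
\def\V{\mathcal V}
\def\g{\mathfrak g}
\def\D{\mathsf D}
\def\K{\mathsf K}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ran}{Ran}

\begin{document}

\title[Acceleration of the stochastic heavy-ball method]{Adaptive step-sizes accelerate the stochastic heavy-ball method for linear ill-posed problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the stochastic heavy-ball method for a system of $p$ linear ill-posed equations in Hilbert spaces, with one uniformly sampled equation per step. We construct step-sizes and momentum coefficients in $[0,1]$ that are computed from the indices drawn so far, and we stop by the discrepancy principle. On almost every sample path the method is regularizing, and it is order optimal under H\"older source conditions up to the benchmark one. For fixed $p$, noise level $\d\to0$ and the benchmark source condition, the expected number of steps is at most $\d^{-1/2-o(1)}$, compared with order $\d^{-1}$ in the analysis of Jin and Liu. No choice of the coefficients can lower the exponent $1/2$. The gain is asymptotic: the bound grows like $p^{5/2+o(1)}$ in $p$, and its constants are large.
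\end{abstract}

\maketitle

\section{\bf Introduction}

We are concerned with a system
\begin{align}\label{sys}
A_ix=y_i,\qquad i=1,\dots,p,
\end{align}
in which the $A_i:X\to Y_i$ are bounded linear operators between real Hilbert spaces. Such systems appear when the data of an inverse problem come in many portions, as they do in tomography \cite{N2001}. After multiplying all equations by a common constant, we may assume throughout that
$$
\|A_i\|\le 1,\qquad i=1,\dots,p .
$$
We write $Y=Y_1\times\dots\times Y_p$, $Ax=(A_1x,\dots,A_px)$ and $y=(y_1,\dots,y_p)$. The system is assumed to be solvable, and $x^\dag$ denotes the solution closest to an initial guess $x_0$. It has to be approximated from data $y^\d$ with $\|y^\d-y\|\le\d$, where $\d>0$ is known.

Under the source condition
\begin{align}\label{SC}
x^\dag-x_0=(A^*A)^\nu\omega,\qquad \|\omega\|\le R,
\end{align}
the optimal order of the error is $R^{1/(2\nu+1)}\d^{2\nu/(2\nu+1)}$. The case $\nu=1/2$ is the benchmark source condition. Landweber iteration needs of the order of $\d^{-2/(2\nu+1)}$ steps to reach this error. Two-step methods with a momentum term need only the square root of that number \cite{EHN1996,H1991}. Both use all $p$ equations in every step.

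Jin and Liu \cite{JL2024} combined Polyak's momentum \cite{P1964} with the sampling of a single equation. This gives the stochastic heavy-ball method
\begin{align}\label{SHB}
x_{n+1}^\d=x_n^\d-\a_nA_{i_n}^*(A_{i_n}x_n^\d-y_{i_n}^\d)+\beta_n(x_n^\d-x_{n-1}^\d),
\end{align}
where $x_{-1}^\d=x_0^\d=x_0$ and the indices $i_n$ are independent and uniform on $\{1,\dots,p\}$. For $\a_n=\eta_{i_n}/(n+2)$ with $0<\eta_i<1/\|A_i\|^2$ and $\beta_n=n/(n+2)$, they proved a mean square error $O(\d)$ under the benchmark source condition, after an {\it a priori} number of steps of order $p/\d$. This is the same count as without momentum \cite{JLZ2023}. They asked whether other coefficients, in particular adaptive ones, make (\ref{SHB}) faster, and how to stop it {\it a posteriori}.

Gu and Jin \cite{GJ2026} have since given an adaptive choice with an {\it a posteriori} stopping rule and proved its convergence, even for nonlinear equations and convex penalties. Rates under the discrepancy principle for the method without momentum are studied in \cite{J2026}, and adaptive coefficients for well-posed systems in \cite{ZHSX2024}. To our knowledge, none of these works yields an accelerated iteration count for (\ref{SHB}). The evidence from optimization points the other way. Kidambi et al.\ \cite{KNJK2018} found least squares problems on which no constant pair $(\a,\beta)$ improves on stochastic gradient descent by more than a constant factor; see also \cite{MMNK2026}. The published acceleration results that we know of use mini-batches \cite{BCW2022,GD2026}, or they leave the class (\ref{SHB}) by adding a second gradient term \cite{JKKNS2018,LW2016}.

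We show that (\ref{SHB}) itself can be accelerated to the optimal exponent, for arbitrary bounded operators. Our coefficients satisfy
$$
0\le\a_n\le1,\qquad 0\le\beta_n\le1,
$$
and they are functions of $i_0,\dots,i_n$. Thus they adapt to the sample path, but not to the operators or the data. The iteration is stopped by the discrepancy principle, which is evaluated from sampled residuals only. For $0<\nu\le1/2$, Theorem \ref{thm:rate} gives the optimal order of the error on every sample path in which each index recurs infinitely often. It also shows that the number $n_\d$ of steps satisfies
\begin{align}\label{main}
\EE[n_\d]\le Cp^2\log^2(2p)\,\Lambda^{1/2}e^{C(\log\Lambda)^{3/4}},\qquad
\Lambda:=2+p\,(R/\d)^{\frac{2}{2\nu+1}} .
\end{align}
Every sampled equation is counted here, whether or not it is used. The method does not need to know $\nu$ or $R$. No choice of the coefficients can replace $\Lambda^{1/2}$ by a smaller power (Theorem \ref{thm:lower}).

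The dependence of (\ref{main}) on $p$ is worse than in \cite{JL2024}, and the constants are large. The result settles which exponent the method can reach. We do not propose it as a practical competitor to the methods of \cite{H1991,LW2016}, and we report no numerical experiments.

The difficulty is that one cannot simply wait for a desired equation. Halting the iterate erases its velocity, and a momentum coefficient in $[0,1]$ cannot restore it. So the iterate keeps moving, each equation acts after a random delay, and these delays disturb an undamped oscillation over many steps. We expand their effect in powers of $A_i^*A_i$ and cancel the first $k-1$ powers by small changes of later step-sizes. This is a control problem of dimension $3(k-1)$ that does not involve the operators. Letting $k$ grow slowly, we force every sample path to follow one deterministic, time-symmetric scheme, whose error is governed by Chebyshev polynomials.

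Several ingredients come from other fields. The description by kicks and drifts and the use of time symmetry are standard for splitting methods \cite{HLW2006}. The rank argument in Lemma \ref{lem:rank} follows the proof of accessibility in control theory \cite{K1974}. Errors are cancelled order by order in composite pulse sequences \cite{BHC2004}, and restarted undamped motion is used for acceleration in \cite{WW2023}.

The method is constructed in Section \ref{sect2}. Section \ref{sect3} contains its analysis and the lower bound. Section \ref{sect4} treats sampling orders that are not random, and well-posed systems. Unless stated otherwise, $C$ denotes positive absolute constants.

\section{\bf The method}\label{sect2}

\subsection{\bf Kicks and drifts}

A {\it run} is a finite sequence of consecutive steps of (\ref{SHB}) to which we attach nonincreasing durations $\ell_n>0$ and weights $\mu_n\ge0$. In a run we take
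\begin{align}\label{coef}
\a_n=\mu_n\ell_n,\qquad \beta_n=\ell_n/\ell_{n-1},
\end{align}
except that $\beta_n=0$ in its first step. Then $0\le\beta_n\le1$, and (\ref{SHB}) is equivalent to
\begin{align}\label{KD}
v_{n+1}=v_n-\mu_nA_{i_n}^*(A_{i_n}x_n^\d-y_{i_n}^\d),\qquad x_{n+1}^\d=x_n^\d+\ell_nv_{n+1},
\end{align}
with $v=0$ at the start of the run. We call the first update a {\it kick} and the second a {\it drift}. Time within a run is measured by adding up the durations. A kick takes place at the time at which its step begins.

We will use the matrices
$$
\D(s)=\begin{pmatrix}1&s\\0&1\end{pmatrix},\qquad
\K(f)=\begin{pmatrix}1&0\\-f&1\end{pmatrix},\qquad
\Xi(s)=\begin{pmatrix}-s&-s^2\\1&s\end{pmatrix}.
$$
They satisfy $\Xi(s)^2=0$ and $\D(-s)\K(f)\D(s)=I-f\,\Xi(s)$.

Suppose that one equation acts at times $s_1<\dots<s_J$ in $(0,1)$ with weights $w_1,\dots,w_J$. For exact data, its effect on the error and the velocity along an eigenvector of $A_i^*A_i$ with eigenvalue $\la$ is
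$$
\Gamma(s,w):=\D(1-s_J)\K(w_J\la)\D(s_J-s_{J-1})\cdots\K(w_1\la)\D(s_1)=\D(1)\Phi_J,
$$
where $\Phi_0=I$ and $\Phi_j:=(I-w_j\la\Xi(s_j))\Phi_{j-1}$. These formulas make sense for all $s,w\in\RR^J$.

\subsection{\bf Correction of delays}

Fix an integer $k\ge2$. In this subsection $\la$ is an indeterminate, and we compute modulo $\la^k$. For a matrix polynomial $M=\sum_r\la^rM_r$, let $|M|$ be the sum of the maximum row sum norms of the $M_r$. This norm is submultiplicative. Put
$$
\G:=\{E:\ \det E=1,\ E|_{\la=0}=I\},\qquad
\g:=\{M:\ \operatorname{tr}M=0,\ M|_{\la=0}=0\}.
$$
Then $\G$ is a group that contains every $\Phi_j$, and $\dim\g=3(k-1)$. Since $\Xi(s_j)^2=0$,
\begin{align}\label{Vj}
\Phi_J^{-1}\frac{\partial\Phi_J}{\partial w_j}=-V_j,\qquad V_j:=\la\,\Phi_{j-1}^{-1}\Xi(s_j)\Phi_{j-1}\in\g .
\end{align}
For $s,s'\in[0,1]$ we have $|\Xi(s)|\le2$ and $|\Xi(s)-\Xi(s')|\le3|s-s'|$.

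\begin{lemma}\label{lem:rank}
Let $J=6k^2+1$ and $S=108k^4$. There are times $\bar s_1<\dots<\bar s_J$ in $(0,1)$, all multiples of $1/S$, and weights $\bar w_j\ge1/S$ such that
$$
\sum_{j=1}^J\bar w_j=1,\qquad \bar s_{J+1-j}=1-\bar s_j,\qquad \bar w_{J+1-j}=\bar w_j,
$$
and such that the following holds at $(\bar s,\bar w)$. For some $\I\subset\{1,\dots,J\}$, the map $\zeta\mapsto\sum_{j\in\I}\zeta_jV_j$ is an isomorphism from $\ell^1(\I)$ onto $\g$ whose inverse has norm at most $e^{Ck^3}$.
\end{lemma}

\begin{proof}
We first allow arbitrary real times and weights. Consider a list of pairs $(s_j,w_j)$, possibly empty, with product $\Phi$, and let $\V$ be the span of its matrices $V_j$. Appending further pairs does not change these matrices.

Suppose that no extension by at most $k-1$ pairs enlarges $\V$. Then, for $0\le r\le k-2$ and all real $s'_1,\dots,s'_{r+1}$ and $w'_1,\dots,w'_r$,
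$$
\la\,\Phi^{-1}\Psi^{-1}\Xi(s'_{r+1})\Psi\Phi\in\V,\qquad
\Psi:=(I-w'_r\la\Xi(s'_r))\cdots(I-w'_1\la\Xi(s'_1)).
$$
Taking the coefficient of $w'_1\cdots w'_r$ gives
$$
\la^{r+1}\Phi^{-1}\big[\Xi(s'_1),\big[\dots,[\Xi(s'_r),\Xi(s'_{r+1})]\dots\big]\big]\Phi\in\V .
$$
The matrices $\Xi(s)$, $s\in\RR$, span $\mathfrak{sl}_2(\RR)$, and this Lie algebra is spanned by its commutators. Hence $\V\supset\Phi^{-1}\g\Phi=\g$. It follows that $\V=\g$ can be reached from the empty list by at most $3(k-1)$ extensions. So there is a list of $J_0:=3k^2$ pairs with $\V=\g$.

As coordinates on $\g$ we use the coefficients of the entries $(1,1)$, $(1,2)$ and $(2,1)$. The coordinates of $V_j$ are polynomials in $(s,w)$ with integer coefficients and total degree at most $3k$. By the preceding paragraph there is a set $\I\subset\{1,\dots,J_0\}$ of size $3(k-1)$ for which the determinant of $(V_j)_{j\in\I}$ is a nonzero polynomial. Its degree is less than $9k^2$, so it cannot vanish on a product of sets with $9k^2$ elements each. It is therefore nonzero at some point with
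$$
S\bar s_j\in\{9k^2(j-1)+1,\dots,9k^2j\},\qquad S\bar w_j\in\{1,\dots,9k^2\},\qquad j\le J_0 .
$$
These times increase and are at most $1/4$, and these weights have sum at most $1/4$. The determinant has modulus at least $S^{-9k^2}$, and $|V_j|\le C$. Cramer's rule bounds the inverse by $(Ck)^{3k}S^{9k^2}\le e^{Ck^3}$.

Finally, append the pair $(1/2,\,1-2\sum_{j\le J_0}\bar w_j)$ and then the mirror image of the first $J_0$ pairs.
\end{proof}

The next lemma provides the feedback law. An error $E$ inherited from the past is removed by changing the weights. The error $E'$ that remains is caused by the new delays alone.

\begin{lemma}\label{lem:feedback}
There are numbers $r_k\in(0,1]$ and $\vartheta\in[e^{-Ck^3},1/(2S)]$, and a map $E\mapsto w(E)\in\RR^J$ defined for $E\in\G$ with $|E-I|\le r_k$, with the following properties. We have $0\le w_j(E)\le2\bar w_j$. Moreover, whenever $|s_j-\bar s_j|\le\vartheta$ for all $j$, the matrix
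\begin{align}\label{Eprime}
E':=\Gamma(s,w(E))\,E\,\Gamma(\bar s,\bar w)^{-1}
\end{align}
belongs to $\G$ and satisfies $|E'-I|\le2^{-k}r_k$.
\end{lemma}

\begin{proof}
Let $M^\circ$ denote the traceless part of $M$. An element $E=cI+E^\circ$ of $\G$ is determined by $E^\circ$, because $c^2=1-\det E^\circ$ and $c|_{\la=0}=1$. Also $(E^{-1})^\circ=-E^\circ$. For $\zeta\in\ell^1(\I)$ put
$$
F(\zeta):=\big(\Phi_J(\bar s,\bar w)^{-1}\Phi_J(\bar s,\bar w+\zeta)\big)^\circ\in\g .
$$
Then $F(0)=0$. By (\ref{Vj}) and Lemma \ref{lem:rank}, $\|F'(0)^{-1}\|\le\Theta:=e^{Ck^3}$. Each factor of $\Phi_J$ is affine in its weight and has norm at most $1+2|w_j|$. Hence $\|F'(\zeta)-F'(0)\|\le C_1\|\zeta\|_1$ for $\|\zeta\|_1\le1$, with an absolute constant $C_1$.

Let $\varrho:=\min\{1/S,1/(2C_1\Theta)\}$ and $r_k:=\varrho/(4\Theta)$. If $|E-I|\le r_k$, then $|E^\circ|\le2r_k$, and
$$
\zeta\mapsto\zeta-F'(0)^{-1}(F(\zeta)+E^\circ)
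$$
maps the ball $\|\zeta\|_1\le\varrho$ into itself with Lipschitz constant $1/2$. Let $\zeta$ be its fixed point and set $w(E):=\bar w+\zeta$. Since $\varrho\le\bar w_j$, we have $0\le w_j(E)\le2\bar w_j$.

The equation $F(\zeta)=(E^{-1})^\circ$ means that $\Gamma(\bar s,w(E))E=\Gamma(\bar s,\bar w)$. Consequently
$$
E'=\Gamma(s,w(E))\Gamma(\bar s,w(E))^{-1}\in\G .
$$
As $\sum_jw_j(E)\le2$, this gives $|E'-I|\le C_2\max_j|s_j-\bar s_j|$ for $s\in[0,1]^J$, with an absolute constant $C_2$. Take $\vartheta:=\min\{1/(2S),2^{-k}r_k/C_2\}$.
\end{proof}

\subsection{\bf The algorithm}

The method proceeds in stages. A stage has a {\it level} $t\ge t_*$, where $t_*\ge32$ is a sufficiently large absolute constant. The level determines
\begin{align}\label{par}
\begin{gathered}
m=\lceil t/2+t^{3/4}\rceil,\qquad N=2^m,\qquad T=2^t/p,\qquad \ep=T/N^2,\qquad \kappa=p\ep,\\
k=\lceil21t^{1/4}\rceil,\qquad L=\lceil k\log_2(1/\ep)\rceil,\qquad \Delta=\frac1{2p(2L+1)} .
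\end{gathered}
\end{align}
We have $m\le t$, and therefore
\begin{align}\label{kappa}
N^{-2}\le\kappa\le2^{-2t^{3/4}},\qquad (2\kappa)^k\le2^{-21t}\le N^{-21}.
\end{align}
We take $J,S,\bar s,\bar w,r_k,\vartheta$ from Lemmas \ref{lem:rank} and \ref{lem:feedback} for this $k$, and we put
\begin{align}\label{G}
G=\big\lceil p\log\big(2pN(2L+1)J\big)\big\rceil\ge2p .
\end{align}

The stage follows a fixed timetable.
\begin{enumerate}[leftmargin=0.8cm]
\item[$\bullet$] A {\it window} has length $\Delta$ and is devoted to one equation. Its $j$th kick is scheduled $\Delta\bar s_j$ after the window begins.
\item[$\bullet$] A {\it gate} for equation $i$ consists of $2L+1$ consecutive windows $l=-L,\dots,L$ devoted to this equation. Window $l$ has an amplitude $\ep_l$ proportional to $2^{-|l|}$, normalized by $\sum_l\ep_l=\ep/2$.
\item[$\bullet$] A {\it cycle} consists of gates for the equations $1,2,\dots,p,p,\dots,2,1$, in this order. It has length $1$.
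\end{enumerate}

\begin{algorithm}[one stage]\label{alg:stage}
Perform $2m$ runs, consisting of $1,1,2,2,4,4,\dots,N/2,N/2$ cycles respectively. In each run use (\ref{coef}) with the following rules.
\begin{enumerate}[leftmargin=0.8cm]
\item[\emph{(i)}] A kick is \emph{due} from the first step that begins at or after its scheduled time. It is carried out in the first such step in which $i_n$ is the required equation. In all other steps $\mu_n=0$.
\item[\emph{(ii)}] The first step has duration $\vartheta\Delta/(2G)$. If a kick is due in step $n$ and was already due in the $G$ preceding steps, then $\ell_n=(1-1/G)\ell_{n-1}$. Otherwise $\ell_n=\ell_{n-1}$. The last step is shortened so that the run ends on time.
\item[\emph{(iii)}] At the beginning of each gate set $E_{-L}=I$. In window $l$, give the $j$th kick the weight $\ep_lw_j(E_l)$. Let $\Delta s_j$ be the time, counted from the beginning of the window, at which this kick takes place. After the last kick of the window compute $E_l'$ from $E_l$ and $s$ by (\ref{Eprime}). If $l<L$, set $E_{l+1}(\la):=E_l'(\ep_l\la/\ep_{l+1})$.
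\end{enumerate}
\end{algorithm}

Let us check that these rules are well defined on every sample path in which each index occurs infinitely often. Put $\ell=\vartheta\Delta/(2G)$. A kick becomes due less than $\ell$ after its scheduled time. The steps in which it is due have total duration at most
$$
G\ell+\ell\sum_{r\ge1}(1-1/G)^r=(2G-1)\ell .
$$
So the step in which it is carried out ends at most $\vartheta\Delta\le\Delta/(2S)$ after the scheduled time, however long the wait. Thus the kicks stay in order and inside their windows, and $|s_j-\bar s_j|\le\vartheta$. Since $\ep_l/\ep_{l+1}\le2$, Lemma \ref{lem:feedback} gives inductively $|E_l-I|\le r_k$. The coefficients $\a_n$ and $\beta_n$ lie in $[0,1]$ and depend only on $i_0,\dots,i_n$.

\begin{algorithm}\label{alg:main}
Choose $\tau>1$ and $t_0\ge t_*$. For $j=0,1,\dots$ do the following.
\begin{enumerate}[leftmargin=0.8cm]
\item[\emph{(i)}] Take steps with $\a_n=\beta_n=0$ until every index has been drawn, and record the norms of the sampled residuals. If $\sum_{i=1}^p\|A_ix_n^\d-y_i^\d\|^2\le\tau^2\d^2$, stop and set $n_\d:=n$.
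\item[\emph{(ii)}] Otherwise apply Algorithm \ref{alg:stage} with the level $t_j:=(j+1)t_0$.
\end{enumerate}
\end{algorithm}

\section{\bf Convergence analysis}\label{sect3}

In this section only sample paths in which each index occurs infinitely often are considered. The distribution of the indices matters only for the number of steps. We compare a stage with its {\it reference scheme}, in which every kick takes place at its scheduled time and has the weight $\ep_l\bar w_j$.

\subsection{\bf Stability estimate}

Let $H:=AA^*$, so that $\|H\|\le p$, and let $P_i$ be the orthogonal projection of $Y$ onto $Y_i$. Let $\A$ be the algebra of real polynomials in noncommuting variables $h_1,\dots,h_p$. For $f\in\A$, we denote by $f_0$ its constant term and by $f^*$ the polynomial obtained by reversing all words. Define a linear map $f\mapsto f^\flat$ into the operators on $Y$ by
$$
1^\flat=0,\qquad (h_{i_1}h_{i_2}\cdots h_{i_r})^\flat=P_{i_1}HP_{i_2}\cdots HP_{i_r}.
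$$
Then
\begin{align}\label{flat}
(f\tilde f)^\flat=f_0\tilde f^\flat+\tilde f_0f^\flat+f^\flat H\tilde f^\flat,\qquad (f^*)^\flat=(f^\flat)^* .
\end{align}
Hence $\|f\|_\A:=|f_0|+p\|f^\flat\|$ is a submultiplicative seminorm that is invariant under $*$. We extend it to $2\times2$ matrices by taking the maximum row sum.

To a succession of runs we associate a product of matrices over $\A$, with later factors on the left. It has a factor $\D(s)$ for each drift of duration $s$, a factor $\K(\mu h_i)$ for each kick of weight $\mu$ by equation $i$, and a factor $\Pi:=\diag(1,0)$ at the start of each run.

\begin{lemma}\label{lem:alg}
\emph{(i)} Let $f$ be the upper left entry of this product. If the runs start at $\hat x$ and $g=A\hat x-y^\d$, then they end at $\hat x+A^*f^\flat g$.

\emph{(ii)} Consider a product of drifts of total duration at most $1$ and of kicks with nonnegative weights, such that each equation has total weight at most $2\ep$. In each entry, the coefficient of a word of length $r\ge1$ has modulus at most $(2\ep)^r$, and the homogeneous part $f_r$ of degree $r$ satisfies $p\|f_r^\flat\|\le(2\kappa)^r$. In particular the product has seminorm at most $4$.
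\end{lemma}

\begin{proof}
(i) We claim that the position and the velocity in (\ref{KD}) are $\hat x+A^*f^\flat g$ and $A^*c^\flat g$, where $(f,c)$ is the first column of the current product, and that $f_0=1$ and $c_0=0$. Drifts and the factors $\Pi$ preserve this property. A kick changes the velocity by $-\mu A^*P_i(g+Hf^\flat g)=-\mu A^*(h_if)^\flat g$, so it preserves it as well.

(ii) Write each kick as $I-\mu h_ie_2e_1^{\mathsf T}$ and expand. A choice of $r$ kicks contributes, up to sign, the product of their weights times a product of entries of drift matrices. These entries lie in $[0,1]$. Summing over the choices gives the first bound.

Since $\|P_iHP_j\|=\|A_iA_j^*\|\le1$, every word has $\flat$-image of norm at most $1$. For $r=1$ the operator $f_r^\flat$ is block diagonal, with norm at most $2\ep$. For $r\ge2$ each of its $p\times p$ blocks has norm at most $p^{r-2}(2\ep)^r$, so $\|f_r^\flat\|\le p^{r-1}(2\ep)^r$. The last assertion follows from $\kappa\le1/4$.
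\end{proof}

Let $W$ be the product of the kicks and drifts of one cycle of the reference scheme. Part (ii) applies to $W$, to the cycles of Algorithm \ref{alg:stage}, and to segments of both.

\begin{lemma}\label{lem:stab}
The product $W'$ of the kicks and drifts of any cycle of Algorithm \ref{alg:stage} satisfies $\|W'-W\|_\A\le CN^{-21}$.
\end{lemma}

\begin{proof}
Consider a gate for equation $i$, and write $h=h_i$. Let $Q'$ and $Q$ be its actual product and its reference product. With $\Sigma=\diag(1,1/\Delta)$, window $l$ contributes to $Q'$ the factor
$$
\Sigma\,\Gamma(s,w(E_l))\,\Sigma^{-1}\quad\text{evaluated at }\la=\Delta\ep_lh .
$$
It contributes to $Q$ the same expression with $\Gamma(\bar s,\bar w)$. Modulo $\la^k$ we have $\Gamma(s,w(E_l))E_l=E_l'\Gamma(\bar s,\bar w)$. Moreover $E_{l+1}(\Delta\ep_{l+1}h)=E_l'(\Delta\ep_lh)$ and $E_{-L}=I$. Induction on $l$ gives
$$
Q'\equiv\Sigma E_L'(\Delta\ep_Lh)\S_{\!}{}^{}\kern-0.55em\phantom{\S}\,Q\pmod{h^k}
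$$
with the conjugating factor $\Sigma^{-1}$ in front of $Q$; that is,
$$
Q'\equiv\hat E\,Q\pmod{h^k},\qquad \hat E:=\Sigma\,E_L'(\Delta\ep_Lh)\,\Sigma^{-1}.
$$
We measure polynomials in $h$ by the coefficient norm $|\cdot|$. Then
$$
|\hat E-I|\le\Delta^{-1}\cdot\Delta\ep_L\,|E_L'-I|\le2^{-L}\le\ep^k .
$$
By Lemma \ref{lem:alg}(ii) we have $|Q|\le C$, so the terms of $Q'-Q$ of degree less than $k$ have norm at most $C\ep^k$. By the same lemma, the remaining terms have norm at most $C(2\ep)^k$. Since $\|h^r\|_\A\le p$ for all $r$, it follows that $\|Q'-Q\|_\A\le Cp(2\ep)^k$.

Now replace the $2p$ gates of the cycle one at a time. The products to the left and to the right of the replaced gate have seminorm at most $4$. Using $k\ge2$ and (\ref{kappa}), we obtain
$$
\|W'-W\|_\A\le Cp^2(2\ep)^k\le C(2\kappa)^k\le CN^{-21}.\qedhere
$$
\end{proof}

\subsection{\bf Estimates for one stage}

The reference cycle is not a function of $A^*A$, because the operators $A_i^*A_i$ need not commute. Its time symmetry makes up for this. We denote by $\mathsf T_r$ and $\mathsf U_r$ the Chebyshev polynomials of the first and second kind. For a real polynomial $\varphi$ we put $\|\varphi\|_\infty=\max_{[0,1]}|\varphi|$.

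\begin{lemma}\label{lem:ref}
Let $a$ be the upper left entry of $W$, let $u:=2(1-a)$ and let $U:=u^\flat$. Then $\|U-\ep I\|\le C\kappa\ep$, and every real polynomial $\varphi$ satisfies
\begin{gather}
\|\varphi(HU)\|,\ \|\varphi(UH)\|\le(1+C\kappa)\|\varphi\|_\infty,\label{calc}\\
\|\varphi(u)\|_\A\le C\big(1+(\deg\varphi)^2\big)\|\varphi\|_\infty .\label{calc2}
\end{gather}
For $r\ge1$, the upper left entry of $W^r$ is $\mathsf T_r(a)$, and $\|W^r\|_\A\le Cr^3$.
\end{lemma}

\begin{proof}
Write $W=\left(\begin{smallmatrix}a&b\\-c&d\end{smallmatrix}\right)$ and $Z=\diag(1,-1)$. Every kick or drift $F$ satisfies $F^{-1}=ZFZ$. The sequence of kicks and drifts in $W$ reads the same backwards, so $W^{-1}=ZWZ$.

Next, the map
$$
\begin{pmatrix}f_{11}&f_{12}\\f_{21}&f_{22}\end{pmatrix}\mapsto
\begin{pmatrix}f_{22}^*&-f_{12}^*\\-f_{21}^*&f_{11}^*\end{pmatrix}
$$
reverses products and inverts every kick and drift. Hence it inverts $W$. Comparing the two expressions for $W^{-1}$ gives $d=a^*$, $b=b^*$ and $c=c^*$. The first column of $W(ZWZ)=I$ then gives $a^2+bc=1$ and $ca=a^*c$, that is,
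\begin{align}\label{rel}
u-u^2/4=bc,\qquad cu=u^*c .
\end{align}

Each equation has total weight $\ep$, distributed symmetrically about the time $1/2$. Therefore $u$ and $c$ have no constant term, and both have the linear part $\ep\sum_ih_i$. Also $b_0=1$. With $B:=c^\flat$, Lemma \ref{lem:alg}(ii) yields
$$
\|U-\ep I\|\le C\kappa\ep,\qquad \|B-\ep I\|\le C\kappa\ep,\qquad \|b^\flat\|\le C\ep .
$$
The operators $B$ and $b^\flat$ are self-adjoint. For $t_*$ large, $B$ is positive definite and $U$ is invertible.

By (\ref{flat}) and (\ref{rel}) we have $BHU=U^*HB$. Thus $M:=B^{1/2}HUB^{-1/2}$ is self-adjoint, and $\|M\|\le C\kappa\le1$. The first identity in (\ref{rel}) gives
$$
M-M^2/4=B^{1/2}H^{1/2}\big(I+H^{1/2}b^\flat H^{1/2}\big)H^{1/2}B^{1/2}\ge0 .
$$
So the spectrum of $M$ lies in $[0,1]$. Now (\ref{calc}) follows from $\varphi(HU)=B^{-1/2}\varphi(M)B^{1/2}$ and $\varphi(UH)=U\varphi(HU)U^{-1}$.

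Write $\varphi(\sigma)=\varphi(0)+\sigma\psi(\sigma)$. Then $\varphi(u)^\flat=U\psi(HU)$, and Markov's inequality gives $\|\psi\|_\infty\le\|\varphi'\|_\infty\le2(\deg\varphi)^2\|\varphi\|_\infty$. This proves (\ref{calc2}).

Finally, $W+W^{-1}=2\Omega$ with $\Omega=\diag(a,a^*)$, and hence $W^{r+1}=2\Omega W^r-W^{r-1}$. This recursion identifies the upper left entry of $W^r$. It also gives $W^r=\mathsf U_{r-1}(\Omega)W-\mathsf U_{r-2}(\Omega)$, where $\mathsf U_{-1}=0$. Since $|\mathsf U_{r-1}|\le r$ on $[-1,1]$, the last bound follows from (\ref{calc2}).
\end{proof}

\begin{lemma}\label{lem:stage}
Suppose that a stage of level $t$ leads from $\hat x$ to $\hat x'$. Let $\tilde x\in X$ and $z\in Y$ satisfy $\hat x-\tilde x=A^*z$ and $\|A\tilde x-y^\d\|\le\tilde\d$. Then $\hat x'-\tilde x=A^*z'$ for some $z'\in Y$, and
\begin{align}
\|z'\|&\le(1+C\kappa)\|z\|+CT\tilde\d,\label{st1}\\
\|A\hat x'-y^\d\|&\le C\|z\|/T+(1+C\kappa)\tilde\d .\label{st2}
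\end{align}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:ref}, $\Pi W^r\Pi=\diag(\mathsf T_r(a),0)$. So the upper left entry of the reference product of the whole stage is $\varphi(u)$, where
$$
\varphi(\sigma):=\prod_{l=0}^{m-1}\mathsf T_{2^l}(1-\sigma/2)^2=\prod_{l=0}^{m-1}\cos^2(2^l\theta)=\Big(\frac{\sin N\theta}{N\sin\theta}\Big)^2,\qquad \cos\theta=1-\frac\sigma2 .
$$
Write $\varphi(\sigma)=1-\sigma q(\sigma)$. For $0<\sigma\le1$ we have $3\sigma/4\le\sin^2\theta\le\sigma$, and thus
\begin{align}\label{filter}
0\le\varphi\le1,\qquad \sigma\varphi(\sigma)\le\frac2{N^2},\qquad 0\le q(\sigma)\le\sum_{l=0}^{m-1}\frac{\sin^2(2^l\theta)}{\sigma}\le N^2 .
\end{align}

The reference product consists of fewer than $2N$ factors $W$ and of some factors $\Pi$. Any segment of it has the form $W^r$ or $W^r\diag(\psi(u),0)W^{r'}$, where $0\le r,r'\le N$, $\deg\psi\le2N$ and $\|\psi\|_\infty\le1$. By Lemma \ref{lem:ref}, every segment has seminorm at most $CN^8$. In the actual product write each cycle as $W+(W'-W)$ and expand. By Lemma \ref{lem:stab}, the two products differ in seminorm by at most
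$$
\sum_{r\ge1}(2N)^r(CN^8)^{r+1}(CN^{-21})^r\le CN^{-4},
$$
provided $t_*$ is large.

Let $\xi=y^\d-A\tilde x$ and $g=A\hat x-y^\d=Hz-\xi$. Lemma \ref{lem:alg}(i) now gives
$$
\hat x'=\hat x-A^*Uq(HU)g+A^*Og,\qquad p\|O\|\le CN^{-4},
$$
for some operator $O$ on $Y$. Consequently we may take
$$
z'=\varphi(UH)z+Uq(HU)\xi+O(Hz-\xi),
$$
and we have
$$
A\hat x'-y^\d=\varphi(HU)HU\,U^{-1}z-\varphi(HU)\xi+HO(Hz-\xi).
$$
We estimate these expressions by (\ref{calc}), (\ref{filter}) and $\|U^{\pm1}\|\le C\ep^{\pm1}$. For the terms containing $O$ we use $N^{-4}\le\kappa$ and $1/p\le T\le N^2/p$. Since $T=\ep N^2$, this gives (\ref{st1}) and (\ref{st2}).
\end{proof}

\begin{lemma}\label{lem:cost}
If the indices are independent and uniform, then the expected number of steps in a stage of level $t$ is at most $Cp^2\log^2(2p)\,2^{t/2}e^{Ct^{3/4}}$.
\end{lemma}

\begin{proof}
For each kick of a run, let $\chi$ be the number of steps in which it is due. Each wait begins at a stopping time, and the required equation is fixed by the timetable. So these numbers are independent and geometric with success probability $1/p$. Since $G\ge2p$,
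$$
\EE\big[(1-1/G)^{-\chi}\big]=\frac{1/p}{1/p-1/G}\le2 .
$$
By the lack of memory of the geometric distribution,
$$
\EE\big[(1-1/G)^{-(\chi-G)_+}\big]\le1+\PP(\chi>G)\le1+e^{-G/p}.
$$
By (\ref{G}), a run contains at most $e^{G/p}$ kicks. Apart from its last step, all its durations are at least $\frac{\vartheta\Delta}{2G}\prod(1-1/G)^{(\chi-G)_+}$, the product being taken over its kicks. Hence a run of $r$ cycles takes at most $1+2erG/(\vartheta\Delta)$ steps on average, and the stage takes at most $CNG/(\vartheta\Delta)$.

By (\ref{par}), (\ref{G}) and Lemma \ref{lem:feedback},
$$
N\le2^{1+t/2+t^{3/4}},\quad G\le Cpt\log(2p),\quad \Delta^{-1}\le Cpt^2\log(2p),\quad \vartheta^{-1}\le e^{Ct^{3/4}} .
$$
Multiplying these bounds completes the proof.
\end{proof}

\subsection{\bf Rate of convergence}

We write $T_j=2^{t_j}/p$ and $\kappa_j$ for the parameters of stage $j$ in Algorithm \ref{alg:main}, and we set $T_{-1}=1/p$. Thus $T_j=2^{t_0}T_{j-1}$ for all $j\ge0$. Let $\rho:=(\tau-1)/3$. The symbol $C_\tau$ denotes constants that depend only on $\tau$ and $t_0$.

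\begin{lemma}\label{lem:dp}
For each $\tau>1$ there is $t(\tau)\ge t_*$ such that the following holds if $t_0\ge t(\tau)$. Let $\tilde x=x_0-A^*z_0$ satisfy $\|A(\tilde x-x^\dag)\|\le\rho\d$. Then Algorithm \ref{alg:main} stops, every stage $j$ that is executed satisfies $T_j\le C_\tau\|z_0\|/\d$, and
$$
\|x_{n_\d}^\d-x^\dag\|\le\|\tilde x-x^\dag\|+C_\tau\sqrt{\d\|z_0\|}\,.
$$
\end{lemma}

\begin{proof}
Let $\hat x_j$ be the iterate after $j$ stages, and let $\tilde\d=(1+\rho)\d$. Lemma \ref{lem:stage} gives $\hat x_j-\tilde x=A^*z_j$. By (\ref{kappa}), $\sum_j\kappa_j\to0$ as $t_0\to\infty$. So, for large $t_0$, (\ref{st1}) implies
\begin{align}\label{zj}
\|z_j\|\le2\|z_0\|+CT_{j-1}\tilde\d .
\end{align}
Inserting this into (\ref{st2}) yields
$$
\|A\hat x_{j+1}-y^\d\|\le C\|z_0\|/T_j+\big(1+C\kappa_j+C2^{-t_0}\big)\tilde\d .
$$
We choose $t(\tau)$ so large that the last term is at most $(1+2\rho)\d$. Since also $\|Ax_0-y^\d\|\le p\|z_0\|+\tilde\d$, we obtain
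$$
\|A\hat x_j-y^\d\|\le C\|z_0\|/T_{j-1}+(1+2\rho)\d\qquad\text{for all }j\ge0 .
$$
Stage $j$ is executed only if the left-hand side exceeds $\tau\d=(1+3\rho)\d$. In that case $T_j=2^{t_0}T_{j-1}\le C_\tau\|z_0\|/\d$. In particular the algorithm stops, say at $\hat x_j$.

If $j\ge1$, then stage $j-1$ was executed, and (\ref{zj}) gives $\|z_j\|\le C_\tau\|z_0\|$. For $j=0$ this is trivial. Therefore
$$
\|\hat x_j-\tilde x\|^2=\langle z_j,A(\hat x_j-\tilde x)\rangle\le C_\tau\|z_0\|(\tau\d+\tilde\d),
$$
and the triangle inequality completes the proof.
\end{proof}

To apply the lemma, let $\mathsf P_\gamma$ be the spectral projection of $A^*A$ for the interval $[0,\gamma]$, $\gamma>0$. With $e=x^\dag-x_0$ we take
\begin{align}\label{cut}
\tilde x=x^\dag-\mathsf P_\gamma e,\qquad z_0=-A(A^*A)^{-1}(I-\mathsf P_\gamma)e .
\end{align}
Then $\tilde x=x_0-A^*z_0$ and $\|A(\tilde x-x^\dag)\|\le\sqrt\gamma\,\|\mathsf P_\gamma e\|$. For small $\gamma$ the hypothesis of Lemma \ref{lem:dp} holds, so the algorithm stops for every $\d>0$. We can now prove the main result.

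\begin{theorem}\label{thm:rate}
Let $\|A_i\|\le1$ for all $i$, let $\tau>1$ and let $t_0\ge t(\tau)$. Assume that $x^\dag$ satisfies (\ref{SC}) with $0<\nu\le1/2$. On every sample path in which each index occurs infinitely often, Algorithm \ref{alg:main} stops and
$$
\|x_{n_\d}^\d-x^\dag\|\le C_\tau R^{\frac1{2\nu+1}}\d^{\frac{2\nu}{2\nu+1}} .
$$
If the indices are independent and uniform, then this holds almost surely, and
$$
\EE[n_\d]\le C_\tau\,p^2\log^2(2p)\,\Lambda^{1/2}e^{C_\tau(\log\Lambda)^{3/4}},\qquad \Lambda=2+p\,(R/\d)^{\frac2{2\nu+1}} .
$$
In particular, for $\nu=1/2$ and fixed $p$ and $R$, the squared error is $O(\d)$ and $\EE[n_\d]\le\d^{-1/2-o(1)}$ as $\d\to0$.
\end{theorem}

\begin{proof}
Use (\ref{cut}) with $\gamma=(\rho\d/R)^{2/(2\nu+1)}$. By (\ref{SC}) and $\nu\le1/2$,
$$
\|\tilde x-x^\dag\|\le R\gamma^\nu,\qquad \|A(\tilde x-x^\dag)\|\le R\gamma^{\nu+1/2}=\rho\d,\qquad \|z_0\|\le R\gamma^{\nu-1/2}.
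$$
Lemma \ref{lem:dp} gives the error bound. It also shows that every executed stage satisfies $2^{t_j}=pT_j\le C_\tau p/\gamma\le C_\tau\Lambda$. This restriction on $j$ is deterministic, so we may sum the bound of Lemma \ref{lem:cost} over all $j$ that satisfy it. The numbers $2^{t_j/2}$ grow geometrically, and the sum has the asserted order. Each test in step (i) of Algorithm \ref{alg:main} takes at most $p(1+\log p)$ steps on average, and these steps are absorbed in the bound.
\end{proof}

\subsection{\bf Convergence}

No source condition is needed for the regularization property.

\begin{theorem}\label{thm:conv}
Let $\|A_i\|\le1$ for all $i$, let $\tau>1$ and let $t_0\ge t(\tau)$. Then $\|x_{n_\d}^\d-x^\dag\|\to0$ as $\d\to0$. The convergence is uniform over all data with $\|y^\d-y\|\le\d$ and over all sample paths in which each index occurs infinitely often.
\end{theorem}

\begin{proof}
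Use (\ref{cut}) with $\gamma=\d^2$. Since $e$ is orthogonal to the null space of $A$, we have $\|\tilde x-x^\dag\|=\|\mathsf P_\gamma e\|\to0$. In particular $\|A(\tilde x-x^\dag)\|\le\rho\d$ for small $\d$. By dominated convergence,
$$
\d^2\|z_0\|^2=\int_{\sigma>\gamma}\frac\gamma\sigma\,d\|\mathsf P_\sigma e\|^2\to0 .
$$
The assertion follows from Lemma \ref{lem:dp}.
\end{proof}

\subsection{\bf Optimality of the exponent}

The following bound is of the classical Krylov subspace type \cite{Nem1992}. We include a short proof because we need it for coefficients that may depend on the solution itself.

\begin{theorem}\label{thm:lower}
Let $p\ge1$ and $0<\nu\le1/2$. There are operators $A_1,\dots,A_p$ of norm one on $\ell^2$ with the following property. For every $N\ge1$ and $R>0$ there is an $x^\dag$ satisfying (\ref{SC}) such that, for $y^\d=y$, for arbitrary indices and for arbitrary real $\a_n$ and $\beta_n$, the iterates (\ref{SHB}) satisfy
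$$
\|x_n^\d-x^\dag\|\ge cR\,(p/N^2)^\nu,\qquad 0\le n\le N,
$$
with an absolute constant $c>0$. Hence, as $\d\to0$, guaranteeing an error $O(R^{1/(2\nu+1)}\d^{2\nu/(2\nu+1)})$ requires at least of the order of $\Lambda^{1/2}$ steps.
\end{theorem}

\begin{proof}
Let $A_1=\dots=A_p$ be diagonal, such that the eigenvalues of $A_1^*A_1$ are the numbers $\sin^2(j\pi/(4N))$ with $1\le j\le2N$ and $N\ge1$. Fix $N$ and put $\sigma_j=\sin^2(j\pi/(4N))\ge j^2/(4N^2)$ for $0\le j\le2N$. Let $e_j$ be a unit eigenvector for $\sigma_j$, and take $\omega=(\sqrt6R/\pi)\sum_{j=1}^{2N}e_j/j$.

For $n\le N$ we have $x_n^\d-x^\dag=\varphi(A_1^*A_1)(x_0-x^\dag)$ with a polynomial $\varphi$ such that $\deg\varphi\le N$ and $\varphi(0)=1$. Let $\psi$ be the polynomial of degree $N-1$ defined by $\psi(\sin^2\theta)=(\sin N\theta/(N\sin\theta))^2$. Then $\psi(0)=1$ and $0\le\psi(\sigma_j)\le4/j^2$ for $j\ge1$.

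By the discrete orthogonality of the Chebyshev polynomials, every polynomial $f$ of degree less than $2N$ satisfies
$$
\tfrac12f(\sigma_0)+\sum_{j=1}^{2N-1}(-1)^jf(\sigma_j)+\tfrac12f(\sigma_{2N})=0 .
$$
Taking $f=\varphi\psi$ gives $\sum_{j=1}^{2N}|\varphi(\sigma_j)|/j^2\ge1/8$. Since $A^*A=pA_1^*A_1$, the Cauchy--Schwarz inequality yields
$$
\|x_n^\d-x^\dag\|^2\ge\frac{6R^2}{\pi^2}(p\sigma_1)^{2\nu}\sum_{j=1}^{2N}\frac{\varphi(\sigma_j)^2}{j^2}\ge\Big(\frac{6R}{8\pi^2}\Big)^2\Big(\frac p{4N^2}\Big)^{2\nu}.\qedhere
$$
\end{proof}

\section{\bf Extension}\label{sect4}

The value of $G$ and the randomness of the indices were used only in counting steps. So the method also accelerates when the equations arrive in an order that is neither random nor known in advance.

\begin{theorem}
Suppose that any $G_0\ge2$ consecutive indices contain each of $1,\dots,p$, and use $G=G_0$ in place of (\ref{G}). Under the assumptions of Theorem \ref{thm:rate} on the operators, the parameters and $x^\dag$, its error bound remains valid, and
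$$
n_\d\le C_\tau\,pG_0\log(2p)\,\Lambda^{1/2}e^{C_\tau(\log\Lambda)^{3/4}} .
$$
\end{theorem}

\begin{proof}
No kick is due for more than $G_0$ steps, so the durations are reduced only in the last step of a run. A stage therefore takes at most $CNG_0/(\vartheta\Delta)$ steps, and a test takes at most $G_0$ steps. The rest of the proof is unchanged.
\end{proof}

For well-posed systems the same construction gives an accelerated linear rate with one equation per step. This is the kind of acceleration that \cite{KNJK2018} rules out, on their examples, for constant coefficients.

\begin{theorem}
Let $\|A_i\|\le1$ for all $i$, let the data be exact, and assume that $\|A^*z\|\ge\sigma_0\|z\|$ for all $z\in\Ran(A)$, where $\sigma_0>0$. Put $\Lambda_0=2+p/\sigma_0^2$. Starting from $x_0$, repeat Algorithm \ref{alg:stage} with the fixed level $t=\log_2(C_*\Lambda_0)$, where $C_*$ is a sufficiently large absolute constant. If the indices are independent and uniform, then almost surely every stage reduces $\|Ax-y\|$ at least by half. The expected number of steps per stage is at most
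$$
Cp^2\log^2(2p)\,\Lambda_0^{1/2}e^{C(\log\Lambda_0)^{3/4}} .
$$
\end{theorem}

\begin{proof}
The hypothesis extends to the closure of $\Ran(A)$, so $A^*$ has closed range, and hence so has $A$. Every iterate $\hat x$ therefore satisfies $\hat x-x^\dag=A^*z$ with $z\in\Ran(A)$, and $\|z\|\le\|Hz\|/\sigma_0^2=\|A\hat x-y\|/\sigma_0^2$. Apply (\ref{st2}) with $\tilde x=x^\dag$ and $\tilde\d=0$. The residual is multiplied by at most $C/(\sigma_0^2T)\le C/C_*\le1/2$. The number of steps is given by Lemma \ref{lem:cost}.
\end{proof}

\section{\bf Conclusion}

For a fixed number of linear equations in Hilbert spaces and for H\"older source conditions up to the benchmark one, the stochastic heavy-ball method can reach the same iteration exponent as the best deterministic two-step methods. It suffices to let the coefficients react to the indices already drawn. They can be kept in $[0,1]$, the iteration can be stopped by the discrepancy principle, and the error bound holds for the individual sample path. In this setting, and at the level of exponents, this answers the question of Jin and Liu on fast adaptive coefficients.

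We have not determined whether the factor $e^{C(\log\Lambda)^{3/4}}$ can be reduced to a power of $\log\Lambda$ or removed. The factor $p^2$ arises because each window serves a single equation, and we do not know how far it can be lowered. Smoother solutions, convex penalties in Banach spaces, and simple rules that realize part of the gain at moderate noise levels also remain open.

\end{document}
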